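\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{proposition}{{\bf Proposition}}

\begin{document}

\title{How Unfair Is Proportional Fairness? Sharp Age of Information Exponents for Random Access with Rayleigh Capture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large the Age of Information (AoI) of a single node can become when a random access network is tuned for proportional fairness or for sum AoI. We consider $N$ saturated nodes that send updates to one base station with fixed transmission probabilities, under the interference limited Rayleigh capture model with a fixed threshold $\theta$. Slotted ALOHA keeps every AoI below $eN$ in this model. We show that under the proportionally fair policy, the worst case over all node locations is $\Theta(N^{\kappa})$, and we determine the exponent $\kappa$ exactly. It equals $1$ for $\theta\ge1$, exceeds $1$ for every $\theta<1$, and is unbounded as $\theta\to0$. Under the policy that minimizes sum AoI, the worst case is $\Theta(N^{2\kappa/(1+\kappa)})$. Jones and Modiano conjectured that proportional fairness is a good proxy for sum AoI. We show that it is within a constant factor of optimal over all topologies if and only if $\theta>\theta_c\approx0.129$. The negative results require an unbounded ratio between node distances. Finally, at $\theta=1$ we show that the proportionally fair policy has network average AoI at most $(e/2+o(1))N$ in every topology, which is tight.
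\end{abstract}

\section{Introduction}

A monitoring network is useful only if its base station holds recent information about every source. Age of Information (AoI) \cite{kaul} quantifies this requirement by the age of the newest update delivered from each source. When many simple devices share a channel, they often do so by random access, and the designer's main choice is how often each device transmits. In \cite{yates}, this choice is optimized for AoI on a channel where simultaneous transmissions always fail. In \cite{xie}, the tradeoff between throughput and fairness is studied under the same collision model.

The problem changes when the receiver can capture a strong packet in the presence of weaker ones, because the best transmission probabilities then depend on where the nodes are. In \cite{baccelli}, Baccelli and Singh derive the proportionally fair (PF) probabilities under Rayleigh fading and show that each node can compute its own from a scalar equation. Their performance analysis, and its continuation in \cite{baccelli2}, concern homogeneous Poisson networks.

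The work closest to ours is \cite{jones}, where Jones and Modiano study AoI at a single base station under this model. They characterize the policies that minimize weighted sum, min-max, and proportionally fair AoI. For capture threshold $\theta=1$ and path loss exponent $2$, they give the asymptotic upper bound $eN/2$ on the optimal average and min-max AoI of $N$ nodes. They give no guarantee for PF, which is the only one of the three policies that separates across nodes. Instead, they conjecture that it performs like the sum optimal policy, on the grounds that minimizing the sum should keep all ages comparable. They support this with simulations of uniformly placed nodes. In \cite{wifair}, PF is chosen on this basis for an implementation on software defined radios.

In this work, we ask how badly these optimized policies can treat a single node, over all possible topologies. There is reason to expect a benign answer. On a convex throughput region, PF gives every node at least a $1/N$ share of the throughput it would have alone (see, e.g., \cite{kelly,bertsimas}). On the collision channel, PF is slotted ALOHA with probability $1/N$ \cite{baccelli}, and every AoI is below $eN$. Moreover, capture only helps any fixed policy.

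We show that the answer is benign exactly when $\theta\ge1$. For $\theta<1$, let $t>0$ and $\kappa$ be given by
\begin{equation}\label{eq:kappa}
\frac{\sinh t-t}{\cosh t-1}=\frac{1-\theta}{1+\theta},
\qquad
\kappa=\frac{2(\cosh t-1)}{t^2},
\end{equation}
and set $\kappa=1$ for $\theta\ge1$. In the model of \cite{jones}, with $\theta$ fixed and distances unrestricted, we prove the following.
\begin{itemize}
\item Under PF, the worst case AoI of the $k$th farthest node is $\Theta(N(N/k)^{\kappa-1})$. For every $\theta<1$, a node can therefore be polynomially worse off than under slotted ALOHA.
\item PF approximates the minimum sum AoI within a constant factor, uniformly over topologies, if and only if $\theta>\theta_c\approx0.129$. This settles the constant factor form of the conjecture in \cite{jones}.
\item Under the sum optimal policy, the worst case AoI of a node is $\Theta(N^{2\kappa/(1+\kappa)})$. We also find the exponent when the sum of any fixed positive power of AoI is minimized.
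\item At $\theta=1$, PF has average AoI at most $eN/2+O(\log^2N)$ in every topology.
\end{itemize}
To our knowledge, these are the first bounds on the AoI of PF under capture that hold for all topologies. Thresholds below $1$ describe receivers that can decode several packets at once, as in spread spectrum systems. Our negative results need the ratio of the largest to the smallest distance to grow with $N$. They do not conflict with the simulations in \cite{jones}, or with the experiments in \cite{wifair}, where $\theta>1$.

The main step is to bound the total transmission probability through an energy minimization problem on the line. We solve that problem with a positive definite auxiliary function, as in the linear programming bounds of Cohn and Kumar \cite{cohn}. Our function is a modification of the band limited majorant of $e^{-|s|}$ due to Graham and Vaaler \cite{graham,vaaler}. The extremal topologies consist of rings of nodes, which resemble the clustered ground states studied by S\"ut\H{o} \cite{suto1,suto2}.

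Section \ref{sec:model} describes the model and the policies. Section \ref{sec:load} bounds the offered load, and Section \ref{sec:worst} uses this bound to find the worst case AoI. Section \ref{sec:unit} treats $\theta=1$, and Section \ref{sec:num} evaluates the exponents.

\section{System Model}\label{sec:model}

We use the model of \cite{jones}. There are $N\ge2$ nodes at distances $r_i\in(0,1]$ from a base station, and $\boldsymbol r$ is called the position vector. Node $i$ has mean received power $w_i=r_i^{-\beta}$, where $\beta>0$. We number the nodes from farthest to nearest, so that $w_1\le\dots\le w_N$.

In each slot, node $i$ sends a fresh update with probability $p_i$, and its received power is $w_i$ times a unit mean exponential random variable. All transmission decisions and fading variables are independent. There is no noise, and a packet is decoded when its signal to interference ratio exceeds $\theta>0$. Define
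\begin{equation}
a_{ij}\triangleq\frac{\theta w_j}{w_i+\theta w_j},
\qquad
a\triangleq a_{ii}=\frac{\theta}{1+\theta}.
\end{equation}
The time average expected AoI of node $i$ is the reciprocal of its success probability per slot, and equals \cite[Sec.~II]{jones}
\begin{equation}\label{eq:h}
h_i=\frac{1}{p_i\prod_{j\ne i}(1-a_{ij}p_j)}.
\end{equation}

For $q>0$, the \textit{$q$-optimal policy} minimizes $\sum_ih_i^q$ over $\boldsymbol p\in(0,1]^N$. The $0$-optimal policy minimizes $\sum_i\log h_i$. In terms of throughput, these are the $\alpha$-fair policies of \cite{mo} with $\alpha=1+q$. Each objective is strictly convex and diverges when some $p_i\to0$, so the minimizer exists and is unique. We denote its AoI vector by $\boldsymbol h^{(q)}(\boldsymbol r)$. The PF policy is the case $q=0$, written $\boldsymbol h^{PF}$, and the sum optimal policy is the case $q=1$, written $\boldsymbol h^{S}$.

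Throughout, $C$ is a positive constant that may change from line to line. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\theta$ and $q$. Logarithms are natural. The following elementary bounds serve as our benchmark.

\begin{lemma}\label{lem:bench}
In every topology, slotted ALOHA with $p_i=1/N$ has $h_i\le eN$ for all $i$. Every $\boldsymbol p$ has $\sum_ih_i\ge aN^2$, and $\sum_ih_i\ge N^2$ if $\theta\ge1$.
\end{lemma}

\begin{proof}
The first claim follows from $(1-1/N)^{N-1}\ge1/e$. A decoded packet carries more than a fraction $a$ of the total received power. Hence fewer than $1/a$ packets are decoded in a slot, and at most one if $\theta\ge1$. The same bounds hold for $\sum_i1/h_i$, and the Cauchy--Schwarz inequality gives the rest.
\end{proof}

\section{Offered Load on the Pareto Boundary}\label{sec:load}

Differentiating the objective shows that the $q$-optimal policy satisfies
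\begin{equation}\label{eq:kkt}
\frac{\lambda_j}{p_j}\ge\sum_{i\ne j}\frac{\lambda_ia_{ij}}{1-a_{ij}p_j},
\quad\text{with equality if }p_j<1,
\end{equation}
for all $j$, where $\lambda_i=h_i^q$. With general positive weights $\boldsymbol\lambda$, these are the conditions used in \cite{gupta,jones} to describe the Pareto boundary. For any positive weights, let
\begin{equation}
\Lambda_j\triangleq\sum_{i\le j}\lambda_i,\qquad
g_j\triangleq\sum_{i=1}^N\lambda_ia_{ij},\qquad
x_j\triangleq\frac{\lambda_j}{g_j}.
\end{equation}
The quantity $g_j$ measures the harm done by a transmission of node $j$. From the form of $a_{ij}$, for $j\le k$,
\begin{equation}\label{eq:mono}
a\Lambda_j\le g_j\le\Lambda_N,\qquad
1\le\frac{g_k}{g_j}\le\frac{w_k}{w_j}.
\end{equation}
In particular $x_j\le1/a$. Since $a_{kj}\le\theta w_j/w_k$, we also have
\begin{equation}\label{eq:weak}
a_{kj}x_j\le\theta\lambda_j/g_k,\qquad j\le k.
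\end{equation}
We first show that $x_j$ can stand in for $p_j$.

\begin{lemma}\label{lem:px}
If \eqref{eq:kkt} holds, then for all $j$,
\begin{equation}\label{eq:px}
\frac{x_j}{1+x_j}\le p_j\le\min\{2x_j,\ x_j+2x_j^2\}.
\end{equation}
If in addition $\lambda_k=\max_i\lambda_i$, then
\begin{equation}\label{eq:hx}
h_k\le\frac{1+x_k}{x_k}\exp\bigg(\sum_{j=1}^Na_{kj}(x_j+6x_j^2)\bigg).
\end{equation}
\end{lemma}

\begin{proof}
The lower bound on $p_j$ is trivial if $p_j=1$. Otherwise it follows from the equality in \eqref{eq:kkt}, which gives $\lambda_j/p_j\le g_j/(1-p_j)$. The inequality in \eqref{eq:kkt} gives $\lambda_j/p_j\ge g_j-a\lambda_j$, that is, $p_j\le x_j(1+ap_j)$. This implies $p_j\le2x_j$, and then $p_j\le x_j+2x_j^2$.

For $j\ne k$, keeping only the term $i=k$ in \eqref{eq:kkt} and using $\lambda_j\le\lambda_k$ shows that $a_{kj}p_j\le1/2$. Since $-\log(1-y)\le y+y^2$ on $[0,1/2]$, we obtain $-\log(1-a_{kj}p_j)\le a_{kj}(x_j+6x_j^2)$. Substituting in \eqref{eq:h} gives \eqref{eq:hx}.
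\end{proof}

The offered load of the stronger nodes appears in the exponent of \eqref{eq:hx}. It can be of order $\log N$, so we need its exact leading constant. The next lemma supplies this constant. Recall that an even continuous function $f$ is positive definite if $\iint f(s-s')\,d\mu(s)\,d\mu(s')\ge0$ for every finite signed measure $\mu$.

\begin{lemma}\label{lem:f}
For every $\theta>0$, there is an even, continuous, positive definite function $f$ on $\mathbb R$ such that
\begin{enumerate}
\item[(i)] $f(s)\le e^{-|s|}$ for all $s$, and $\int_0^\infty s|f(s)|\,ds<\infty$;
\item[(ii)] $\int_{\mathbb R}f(s)\,ds=2/\kappa$;
\item[(iii)] $f(s)\le e^{-s}a_{ij}+e^sa_{ji}$ for all $s$ and all $w_i,w_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\theta\ge1$, then $a_{ij}+a_{ji}\ge1$, and $f(s)=e^{-|s|}$ has all of these properties. The case $\theta<1$ is proved in Appendix \ref{app:f}, where we also check that \eqref{eq:kappa} determines $t$ uniquely.
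\end{proof}

This leads to the following bound on the load.

\begin{theorem}\label{th:load}
For any $N$, any position vector, any positive weights, and any $0<A\le B$,
\begin{equation}
\sum_{j:\,A\le g_j\le B}x_j\le\kappa\log\frac BA+C,
\end{equation}
where $C$ depends only on $\theta$.
\end{theorem}

\begin{proof}
Let $S$ be the set of nodes in the sum and $m=\sum_{j\in S}x_j$. Put $L=\log(B/A)$ and $s_j=\log(g_j/A)$, so that $s_j\in[0,L]$ for $j\in S$. The definition of $g_j$ can be written as
\[
x_j=\sum_{i=1}^Nx_ix_j\frac{g_i}{g_j}a_{ij}.
\]
Summing over $j\in S$, discarding the terms with $i\notin S$, and symmetrizing,
\begin{equation}\label{eq:energy}
2m\ge\sum_{i,j\in S}x_ix_j\big(e^{s_i-s_j}a_{ij}+e^{s_j-s_i}a_{ji}\big).
\end{equation}

One of $a_{ij}$ and $a_{ji}$ is at least $a$. When $L\le1$, \eqref{eq:energy} therefore gives $2m\ge am^2/e$, or $m\le2e/a$. For general $L$, applying this to each unit interval and summing a geometric series shows that
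\begin{equation}\label{eq:edge}
\sum_{j\in S}x_j\big(e^{-s_j}+e^{-(L-s_j)}\big)\le C.
\end{equation}

Now let $T(s)=\int_s^\infty f$. By Lemma \ref{lem:f}, $T(s)\le e^{-s}$ for $s\ge0$, $\int_0^\infty|T|<\infty$, and for $s\in[0,L]$,
\[
\int_0^Lf(s-s')\,ds'=\frac2\kappa-T(s)-T(L-s).
\]
We apply positive definiteness to the measure with mass $x_j$ at each $s_j$, $j\in S$, minus $\kappa$ times Lebesgue measure on $[0,L]$. Together with \eqref{eq:energy} and Lemma \ref{lem:f}(iii), this yields
\begin{align*}
2m&\ge\sum_{i,j\in S}x_ix_jf(s_j-s_i)\\
&\ge2\kappa\sum_{j\in S}x_j\Big(\frac2\kappa-T(s_j)-T(L-s_j)\Big)\\
&\qquad-\kappa^2\Big(\frac{2L}\kappa-2\int_0^LT(s)\,ds\Big)\\
&\ge4m-2\kappa L-C,
\end{align*}
where the last step uses \eqref{eq:edge}. Rearranging proves the theorem.
\end{proof}

\begin{corollary}\label{cor:node}
If \eqref{eq:kkt} holds and $\lambda_k=\max_i\lambda_i$, then
\begin{equation}\label{eq:node}
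h_k\le C\,\frac{\Lambda_N}{\lambda_k}\Big(\frac{g_N}{g_k}\Big)^{\kappa-1}.
\end{equation}
\end{corollary}

\begin{proof}
We bound the sum in \eqref{eq:hx}. By \eqref{eq:mono} and \eqref{eq:weak}, the terms with $j\le k$ contribute at most $(1+6/a)\theta/a$. For the remaining terms,
\begin{equation}\label{eq:squares}
\sum_{j>k}x_j^2\le\frac{\lambda_k}{a^2}\sum_{j>k}\frac{\lambda_j}{\Lambda_{j-1}\Lambda_j}\le\frac{\lambda_k}{a^2\Lambda_k}\le\frac1{a^2},
\end{equation}
and $\sum_{j>k}x_j\le\kappa\log(g_N/g_k)+C$ by Theorem \ref{th:load}. Thus $h_k\le C(g_k/\lambda_k)(g_N/g_k)^\kappa$, and $g_N\le\Lambda_N$ gives the claim.
\end{proof}

\section{Worst Case AoI of Optimized Policies}\label{sec:worst}

We now apply Corollary \ref{cor:node} to each policy. The matching lower bounds come from widely separated rings whose populations grow geometrically toward the base station. Each ring keeps its own load nearly constant, because it gives limited weight to the smaller rings behind it. The farthest nodes, however, succeed only when all of the nearer rings are silent together.

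\begin{lemma}\label{lem:rings}
Let $\theta<1$ and $q\ge0$. For every $N$ there is a position vector with
\[
h_1^{(q)}\ge C^{-1}N^{\kappa(1+q)/(1+q\kappa)}.
\]
For $q=0$, it can be chosen so that $h_k^{PF}\ge C^{-1}N^\kappa k^{1-\kappa}$ for all $k$ simultaneously.
\end{lemma}

\begin{proof}
See Appendix \ref{app:rings}.
\end{proof}

\subsection{Proportionally Fair Policy}

\begin{theorem}\label{th:pf}
For every $\theta>0$, every position vector, and every $1\le k\le N$,
\begin{equation}\label{eq:pf}
h_k^{PF}\le CN\min\Big\{\frac Nk,\ \Big(\frac{r_k}{r_N}\Big)^{\beta}\Big\}^{\kappa-1}.
\end{equation}
Conversely, for every $N$ there is a position vector with $h_k^{PF}\ge C^{-1}N(N/k)^{\kappa-1}$ for all $k$. In particular,
\[
\sup_{\boldsymbol r}\max_kh_k^{PF}(\boldsymbol r)=\Theta(N^\kappa).
\]
\end{theorem}

\begin{proof}
All weights equal $1$, so Corollary \ref{cor:node} applies to every node. By \eqref{eq:mono}, $g_N/g_k$ is at most $N/(ak)$ and at most $w_N/w_k$, which gives \eqref{eq:pf}. For $\theta<1$ the converse is Lemma \ref{lem:rings}. For $\theta\ge1$, place all nodes at the same distance. Their ages are then equal, and at least $N$ by Lemma \ref{lem:bench}.
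\end{proof}

Because one topology is extremal for all ranks at once, we can also decide when PF is a good proxy for sum AoI. Let $t_c\approx2.983$ be the positive root of $\cosh t=1+t^2$, and let
\begin{equation}
\theta_c\triangleq\frac{e^{-t_c}-1+t_c}{e^{t_c}-1-t_c}\approx0.129.
\end{equation}

\begin{corollary}\label{cor:proxy}
The worst case approximation ratio of PF is
\[
\sup_{\boldsymbol r}\frac{\sum_kh_k^{PF}(\boldsymbol r)}{\sum_kh_k^{S}(\boldsymbol r)}=
\begin{cases}
\Theta(1),&\theta>\theta_c,\\
\Theta(\log N),&\theta=\theta_c,\\
\Theta(N^{\kappa-2}),&\theta<\theta_c,
\end{cases}
\]
and $\kappa>2$ in the last case.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:bench}, the denominator lies between $aN^2$ and $eN^2$. By Theorem \ref{th:pf}, the supremum is therefore of order $N^{\kappa-2}\sum_{k\le N}k^{1-\kappa}$. On $(0,1)$, $t$ is strictly decreasing in $\theta$ (Appendix \ref{app:f}), and hence so is $\kappa$. Solving \eqref{eq:kappa} with $\kappa=2$ gives $\theta=\theta_c$.
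\end{proof}

There are thus three regimes. For $\theta\ge1$, every node has AoI $O(N)$. For $\theta_c<\theta<1$, the average remains $O(N)$, but some nodes can be starved. For $\theta\le\theta_c$, even the average can be worse than that of slotted ALOHA by an unbounded factor.

\subsection{Sum Optimal and $q$-Optimal Policies}

One might hope to prevent starvation by penalizing large ages more heavily. For $\theta<1$, no fixed power is enough.

\begin{theorem}\label{th:q}
For every $\theta>0$ and every fixed $q\ge0$,
\begin{equation}
\sup_{\boldsymbol r}\max_kh_k^{(q)}(\boldsymbol r)=\Theta\big(N^{\kappa(1+q)/(1+q\kappa)}\big).
\end{equation}
For the sum optimal policy, the exponent is $2\kappa/(1+\kappa)$.
\end{theorem}

\begin{proof}
Let node $k$ have the largest AoI, and hence the largest weight $\lambda_k=h_k^q$. Since $g_N/g_k\le\Lambda_N/(a\lambda_k)$, Corollary \ref{cor:node} gives $h_k\le C(\Lambda_N/h_k^q)^\kappa$. Comparing with slotted ALOHA shows that $\Lambda_N\le N(eN)^q$. Hence $h_k^{1+q\kappa}\le CN^{\kappa(1+q)}$. The lower bound is Lemma \ref{lem:rings} for $\theta<1$ and Lemma \ref{lem:bench} for $\theta\ge1$.
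\end{proof}

The average of $\boldsymbol h^S$ is always of order $N$. Minimizing the sum therefore keeps the largest AoI within a constant factor of the average, uniformly over topologies, if and only if $\theta\ge1$.

\subsection{Which Topologies Are Affected}

The rings in Lemma \ref{lem:rings} are very far apart. Starvation also occurs, with a smaller exponent, when the distances follow a simple power law.

\begin{proposition}\label{prop:power}
Let $0<\delta<1$ and $r_k=k^{-1/(\beta\delta)}$. Then
\[
h_1^{PF}=\Theta(N^{\kappa_\delta}),\qquad
\kappa_\delta\triangleq\theta^{-\delta}\,\frac{\sin\pi\delta}{\pi\delta},
\]
with constants that depend on $\theta$ and $\delta$.
\end{proposition}

\begin{proof}
We have $\int_0^\infty\theta(\theta+u^{1/\delta})^{-1}du=1/\kappa_\delta$. Comparing a monotone sum with this integral,
\[
g_k=\sum_{i=1}^N\frac{\theta}{\theta+(i/k)^{1/\delta}}
=\frac k{\kappa_\delta}+O\Big(1+k\Big(\frac kN\Big)^{\frac1\delta-1}\Big).
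\]
Since $g_k\ge ak$, it follows that
\[
x_k=\frac{\kappa_\delta}k+O\Big(\frac1{k^2}+\frac1k\Big(\frac kN\Big)^{\frac1\delta-1}\Big),
\]
and these errors sum to $O(1)$. Also $a_{1k}=1-O(k^{-1/\delta})$ and $x_1=\Theta(1)$, while \eqref{eq:px} gives $p_k=x_k+O(k^{-2})$. Thus \eqref{eq:hx} and the bound $\log h_1\ge\sum_{k>1}a_{1k}p_k$ together give $\log h_1=\kappa_\delta\log N+O(1)$.
\end{proof}

For example, $\beta=2$ and $r_k=1/k$ give the exponent $2/(\pi\sqrt\theta)$. The expression $\kappa_\delta$ is familiar from a different question, as the limiting capture probability for many transmitters with heavy tailed powers \cite{hajek}.

In the other direction, suppose that $(r_1/r_{\lceil N/2\rceil})^\beta\le D$ for a constant $D$. For uniform placement in a disc, this holds for a suitable $D$ with probability tending to $1$. With unit weights we then have $g_1\ge\theta N/(2(\theta+D))$, so \eqref{eq:node} gives $h_k^{PF}=O(N)$ for all $k$, with a constant that depends on $\theta$ and $D$. This explains why simulations with uniform placement show no starvation.

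It also suggests a safeguard that keeps the policy separable. Condition \eqref{eq:kkt} implies $p_i^{PF}\ge1/N$. For $1\le b<N$, the capped probabilities $\min\{p_i^{PF},b/N\}$ therefore give every node an AoI of at most $N(1-b/N)^{1-N}\sim e^bN$, in every topology. By \eqref{eq:px}, the cap changes nothing in the topologies just described once $b\ge4(\theta+D)/\theta$.

\section{Performance Bound at Unit Threshold}\label{sec:unit}

The value $\theta=1$ is the smallest threshold at which PF starves no node, and it is the value for which \cite{jones} bounds the optimal policies by $eN/2$. We show that PF has the same asymptotic guarantee, both on average and for each node whose rank $k$ tends to infinity.

\begin{theorem}\label{th:unit}
Let $\theta=1$. There is an absolute constant $C$ such that, for every position vector and every $k$,
\begin{equation}\label{eq:unit}
h_k^{PF}\le\frac{eN}2\Big(1+C\,\frac{\log(k+1)}k\Big).
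\end{equation}
Hence $\frac1N\sum_kh_k^{PF}\le eN/2+O(\log^2N)$, where $e/2$ cannot be replaced by a smaller constant.
\end{theorem}

By Lemma \ref{lem:bench}, PF is then within a factor $e/2+o(1)$ of the minimum sum AoI. We do not claim that this ratio is tight.

\begin{proof}
All weights equal $1$. Scale the powers so that $w_k=1$, and let $u_j=1/w_j$. Then $a_{ij}=u_i/(u_i+u_j)$ and $a_{kj}=1/(1+u_j)$. Define $R(z)=\sum_i(1-e^{-u_iz})$. Direct integration gives
\[
g_j=\int_0^\infty e^{-u_jz}R'(z)\,dz=\int_0^\infty u_je^{-u_jz}R(z)\,dz,
\]
and therefore
\[
\frac{g_j}{a_{kj}}=\int_0^\infty u_je^{-u_jz}\big(R(z)+R'(z)\big)\,dz.
\]
We apply Jensen's inequality to the reciprocal and sum over $j$. With $\psi=R'/R$, this yields
\begin{equation}\label{eq:jensen}
\sum_ja_{kj}x_j\le\int_0^\infty\frac{R'}{R+R'}\,dz=\int_0^\infty\frac{\psi}{1+\psi}\,dz.
\end{equation}

To bound the integral, let $J(z)=\int_0^ze^{-s}R(s)\,ds$, so that $J(\infty)=g_k$. For $z>0$, define
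\[
v=\frac{J'}{J'+2J},\qquad\Psi=z+\log v-v.
\]
From $J''=(\psi-1)J'$ we get $v'=v(1-v)(\psi-1)-2v^2$. Hence
\[
\Psi'=v^2+(1-v)^2\psi\ge\frac{\psi}{1+\psi},
\]
where the inequality follows by minimizing over $v$. As $z\to0$, we have $J'\sim R'(0)z$ and $J=O(z^2)$, so $v\to1$ and $\Psi\to-1$. As $z\to\infty$, we have $v\to0$ and $e^zv\to N/(2g_k)$. The right side of \eqref{eq:jensen} is therefore at most $1+\log(N/(2g_k))$, and
\begin{equation}\label{eq:mf}
g_k\exp\Big(\sum_ja_{kj}x_j\Big)\le\frac{eN}2.
\end{equation}

It remains to bound the other factors in \eqref{eq:hx}. Here $x_j\le2/j$, so \eqref{eq:weak} and \eqref{eq:squares} give
\[
\sum_ja_{kj}x_j^2\le\frac2k\sum_{j\le k}\frac2j+\frac4k\le\frac{4(2+\log k)}k.
\]
Together with $1+x_k\le1+2/k$ and \eqref{eq:mf}, this proves \eqref{eq:unit}. Summing over $k$ bounds the average. When all distances are equal, as computed in \cite{jones}, $p_i^{PF}=2/N$ and $h_i^{PF}=\frac N2(1-1/N)^{1-N}\sim eN/2$. This shows tightness.
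\end{proof}

\section{Numerical Results}\label{sec:num}

Table \ref{tab:exp} lists the worst case exponents of $N$, obtained by evaluating \eqref{eq:kappa}. Slotted ALOHA has exponent $1$ in every case. Expanding \eqref{eq:kappa} gives $\kappa-1\sim\frac3{16}(1-\theta)^2$ as $\theta\uparrow1$, and $\kappa\sim1/(\theta\log(1/\theta))$ as $\theta\to0$. The loss is thus mild just below $0$ dB, but at $-10$ dB the AoI of a node under PF can grow faster than $N^2$. These are statements about growth rates, and we have not optimized the constants in front of them.

\begin{table}[ht]
\centering
\caption{Worst case growth exponent of AoI}
\label{tab:exp}
\begin{tabular}{c|c|c|c}
$\theta$&PF, largest&PF, average&Sum optimal, largest\\\hline
$\ge1$&1&1&1\\
0.5&1.09&1&1.04\\
0.25&1.40&1&1.17\\
$\theta_c$&2&1 (times $\log N$)&1.33\\
0.1&2.35&1.35&1.40\\
0.01&13.5&12.5&1.86
\end{tabular}
\end{table}

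\section{Conclusion}

We determined, up to constant factors, how large the AoI of a node can be under proportionally fair and $q$-optimal random access with Rayleigh capture. A single exponent $\kappa$ governs all of these policies. It shows that starvation is possible exactly when $\theta<1$, and that proportional fairness is a constant factor proxy for sum AoI over all topologies exactly when $\theta>\theta_c$. At $\theta=1$, proportional fairness also meets the asymptotic bound $eN/2$ on average AoI.

We leave open whether $h_k^{PF}\le eN/2$ holds at $\theta=1$ without the correction in \eqref{eq:unit}. It would also be interesting to find the exponents for other fading laws, and for policies that use the current AoI.

\appendix

\subsection{Proof of Lemma \ref{lem:f}}\label{app:f}

Let $\theta<1$, and put $\epsilon=\log(1/\theta)$ and
\[
c=\frac{1-\theta}{1+\theta}=1-2a=\tanh\frac\epsilon2.
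\]

\textit{Preliminaries.} The function $Q(u)=\frac u2\coth\frac u2$ is even and smooth, with $Q''(0)=1/6$. For $u>0$,
\begin{gather*}
2Q'(u)=\frac{\sinh u-u}{\cosh u-1},\qquad
Q''(u)=\frac{Q(u)-1}{2\sinh^2(u/2)}>0,\\
Q'''(u)=\frac{3\sinh u-u(2+\cosh u)}{8\sinh^4(u/2)}<0.
\end{gather*}
The last sign follows from the power series of the numerator. Thus $2Q'$ is concave on $[0,\infty)$ and increases strictly from $0$ to $1$. The first equation in \eqref{eq:kappa} reads $2Q'(t)=c$, so it has a unique solution, which is strictly decreasing in $\theta$. Moreover,
\begin{equation}\label{eq:ct}
c\le t/3,\qquad\epsilon\le t.
\end{equation}
The first inequality follows from concavity. The second is equivalent to $2Q'(t)\le\tanh(t/2)$, which simplifies to $2\tanh(t/2)\le t$.

Define $f(s)=F(s/t)$, where $F$ is the even entire function
\begin{multline}\label{eq:F}
F(z)=\frac{\sin^2\pi z}{\pi^2}\bigg[\frac{1-c}{z^2}\\
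+\sum_{n\ge1}\sum_{\pm}e^{-tn}\Big(\frac1{(n\pm z)^2}+\frac t{n\pm z}\Big)\bigg].
\end{multline}
Note that $f(0)=2a$. With $c$ replaced by $0$, this is the majorant of $e^{-t|z|}$ from \cite{graham}. We show that lowering its value at the origin by $c=2Q'(t)$ turns it into a minorant, while keeping it positive definite.

\textit{Property (i).} Let $E(u)=u/(1-e^{-u})=Q(u)+u/2$. For $0<z<1$, expanding $E$ in geometric series on each half line gives
\[
\int_{\mathbb R}E(u)e^{-zu}du=\sum_{n\in\mathbb Z}\frac1{(z+n)^2}=\frac{\pi^2}{\sin^2\pi z}.
\]
Hence $\int_{\mathbb R}E(u-t)e^{-zu}du=\pi^2e^{-tz}/\sin^2\pi z$. The same expansion shows that the terms of the series in \eqref{eq:F} with the minus sign sum to $\int_{-\infty}^0E(u-t)e^{-zu}du$. Those with the plus sign sum to $\int_0^\infty E(-u-t)e^{-zu}du$. Since $z^{-2}=\int_0^\infty ue^{-zu}du$, subtraction gives
\begin{equation}\label{eq:laplace}
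e^{-tz}-F(z)=\frac{\sin^2\pi z}{\pi^2}\int_0^\infty\Delta(u)e^{-zu}\,du,
\end{equation}
where
\[
\Delta(u)=cu+Q(u-t)-Q(u+t).
\]
As $\Delta$ grows at most linearly, both sides of \eqref{eq:laplace} are analytic for $z>0$, and the identity holds for all $z>0$.

We have $\Delta(0)=\Delta''(0)=0$ and $\Delta'(0)=c-2Q'(t)=0$. Also, $\Delta''(u)=Q''(|u-t|)-Q''(u+t)\ge0$ for $u\ge0$. Therefore $0\le\Delta(u)\le Cu^3$, and $0\le e^{-tz}-F(z)\le Cz^{-4}$ for $z>0$. This proves (i).

\textit{Positive definiteness and property (ii).} We substitute the identities
\begin{align*}
\frac{2\sin^2\pi y}{y^2}&=\int_0^{2\pi}(2\pi-\xi)\cos(\xi y)\,d\xi,\\
\frac{2\sin^2\pi y}{y}&=\int_0^{2\pi}\sin(\xi y)\,d\xi
\end{align*}
into \eqref{eq:F}, with $y=z$ and $y=n\pm z$. Summing the absolutely convergent geometric series gives
\begin{equation}\label{eq:fourier}
F(z)=\frac1{2\pi^2}\int_0^{2\pi}P(\xi)\cos(\xi z)\,d\xi,
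\end{equation}
where
\[
P(\xi)=\frac{(2\pi-\xi)\sinh t+t\sin\xi}{\cosh t-\cos\xi}-c(2\pi-\xi).
\]
Put $\eta=2\pi-\xi$. Using $\sinh t-c(\cosh t-1)=t$ and then \eqref{eq:ct},
\begin{align*}
(\cosh t-\cos\xi)P(\xi)&=t(\eta-\sin\eta)-c\eta(1-\cos\eta)\\
&\ge\frac t3\big(\eta(2+\cos\eta)-3\sin\eta\big).
\end{align*}
This is nonnegative, because $\eta-3\sin\eta/(2+\cos\eta)$ vanishes at $0$ and has derivative $(1-\cos\eta)^2/(2+\cos\eta)^2$. Thus $P\ge0$, and $f$ is positive definite. Fourier inversion gives
\[
\int_{\mathbb R}f(s)\,ds=\frac{tP(0)}{2\pi}=\frac{t^2}{\cosh t-1}=\frac2\kappa.
\]

\textit{Property (iii).} Define $\sigma$ by $e^\sigma=(w_j+\theta w_i)/(w_i+\theta w_j)$, so that $|\sigma|<\epsilon$. Since $2\sinh\epsilon=(1-\theta^2)/\theta$,
\[
a_{ij}=\frac{e^\sigma-\theta}{2\sinh\epsilon},\qquad
a_{ji}=\frac{e^{-\sigma}-\theta}{2\sinh\epsilon},
\]
and therefore
\begin{equation}\label{eq:pair}
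e^{-s}a_{ij}+e^sa_{ji}=\frac{\cosh(s-\sigma)-\theta\cosh s}{\sinh\epsilon}.
\end{equation}
By symmetry we may assume $s\ge0$. If $s\ge\epsilon$, then \eqref{eq:pair} is at least its value at $\sigma=\epsilon$. That value is $e^{-s}$, so (iii) follows from (i).

For smaller $s$, we use \eqref{eq:fourier} to write
\[
\frac{f(0)-f(s)}{\cosh s-1}=\frac1{2\pi^2}\int_0^{2\pi}P(\xi)\,\frac{\sin^2(\xi s/(2t))}{\sinh^2(s/2)}\,d\xi.
\]
For $0<s\le t$ we have $\xi s/(2t)\le\pi$, so $\sin(\xi s/(2t))/s$ and $s/\sinh(s/2)$ are both nonnegative and nonincreasing in $s$. The left side is therefore nonincreasing on $(0,t]$, an interval that contains $\epsilon$ by \eqref{eq:ct}. By (i), its value at $\epsilon$ is at least
\[
\frac{2a-\theta}{\cosh\epsilon-1}=\frac{\theta}{\sinh\epsilon}.
\]
Using $2a=(1-\theta)/\sinh\epsilon$, we conclude that for $0\le s\le\epsilon$,
\[
f(s)\le2a-\frac{\theta(\cosh s-1)}{\sinh\epsilon}=\frac{1-\theta\cosh s}{\sinh\epsilon}.
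\]
This is at most \eqref{eq:pair}, which proves (iii). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:rings}}\label{app:rings}

\textit{Separated rings.} Place $n_\ell\ge1$ nodes at distance $M^{-\ell/\beta}$, for $\ell=0,\dots,K$ and $M>1$. By uniqueness, the $q$-optimal policy uses a common probability within each ring. In this appendix, $p_\ell$ denotes that probability for ring $\ell$. For fixed probabilities, the AoI in ring $\ell$ converges as $M\to\infty$ to
\begin{equation}\label{eq:hbar}
\bar h_\ell=\frac1{p_\ell(1-ap_\ell)^{n_\ell-1}}\prod_{m>\ell}(1-p_m)^{-n_m}.
\end{equation}
The success probabilities are jointly continuous in $(1/M,\boldsymbol p)$ on the compact set $[0,1]^{K+2}$. Along a subsequence $M\to\infty$, the optimal policies therefore converge to a minimizer of the objective formed from \eqref{eq:hbar}, and their ages converge to the corresponding $\bar h_\ell$. It suffices to prove the lower bounds for every such minimizer, since a large finite $M$ then loses at most a factor of $2$. The minimum is finite, so $p_0>0$ and $0<p_\ell<1$ for $\ell\ge1$.

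\textit{Optimality conditions.} Let $V_{-1}=0$ and
\begin{equation}\label{eq:V}
V_\ell=\frac{V_{\ell-1}}{(1-p_\ell)^{qn_\ell}}+\frac{n_\ell}{\big(p_\ell(1-ap_\ell)^{n_\ell-1}\big)^q},
\end{equation}
where the first term is omitted for $\ell=0$. This is the value that $\sum_{m\le\ell}n_m\bar h_m^q$ would take if rings $\ell+1,\dots,K$ were removed. At a minimizer, $V_\ell$ depends only on $n_0,\dots,n_\ell$. For $q=0$, it is their sum. For $q>0$, the objective $V_K$ is strictly increasing in $V_\ell$, so $V_\ell$ equals its minimum over $p_0,\dots,p_\ell$.

Fix $\ell\ge1$, and write $n=n_\ell$, $p=p_\ell$, and $y=y_\ell=n_\ell p_\ell$. Let
\[
\rho=\frac{\sum_{m<\ell}n_m\bar h_m^q}{n\bar h_\ell^q},
\]
which is also the ratio of the first term in \eqref{eq:V} to the second. The stationarity condition $\sum_mn_m\bar h_m^q\,\partial\log\bar h_m/\partial p=0$ reads
\[
\frac{\rho n}{1-p}=\frac1p-\frac{a(n-1)}{1-ap},
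\]
or equivalently
\begin{equation}\label{eq:rho}
\rho=\Big(\frac1y-a\Big)\frac{1-p}{1-ap}.
\end{equation}
In particular $y<1/a$. For $n\ge2/a$, we then have $(1-p)^n=e^{-y+O(1/n)}$ and $(1-ap)^{n-1}=e^{-ay+O(1/n)}$, uniformly in $y$. Equating \eqref{eq:rho} with the ratio of the terms in \eqref{eq:V} gives
\begin{equation}\label{eq:G}
\frac{V_{\ell-1}}{n^{1+q}}=G(y)\,e^{O(1/n)},
\end{equation}
where
\[
G(y)=\Big(\frac1y-a\Big)y^{-q}e^{-q(1-a)y}.
\]
Note that $(\log G)'(y)\le-1/y\le-a$ on $(0,1/a)$.

\textit{Choice of populations.} From \eqref{eq:kappa},
\begin{equation}\label{eq:star}
\frac1{\kappa t}-a=\frac1{e^t-1},
\end{equation}
so $\kappa t\in(0,1/a)$. Starting from a constant $n_0$, define recursively
\[
n_\ell=\Big\lceil\big(V_{\ell-1}/G(\kappa t)\big)^{1/(1+q)}\Big\rceil,\qquad\ell\ge1,
\]
where $V_{\ell-1}$ takes its value at a minimizer. When $n_\ell\ge2/a$, \eqref{eq:G} and the bound on $(\log G)'$ give
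\begin{equation}\label{eq:y}
y_\ell=\kappa t+O(1/n_\ell).
\end{equation}
For large $n_\ell$, equations \eqref{eq:V}, \eqref{eq:rho}, and \eqref{eq:star} now yield
\[
\frac{V_\ell}{V_{\ell-1}}=(1-p)^{-qn}\Big(1+\frac1\rho\Big)=e^{q\kappa t+t+O(1/n_\ell)}.
\]
Consequently,
\[
\frac{n_{\ell+1}}{n_\ell}=\gamma\,e^{O(1/n_\ell)},\qquad
\gamma\triangleq e^{t(1+q\kappa)/(1+q)}>1.
\]
The constants in these estimates do not depend on $n_0$. Since $V_0\ge n_0$, we can fix $n_0$, depending only on $\theta$ and $q$, so large that the estimates apply and $n_{\ell+1}\ge\sqrt\gamma\,n_\ell$ holds inductively for all $\ell\ge1$. Then $\sum_\ell1/n_\ell<\infty$, and hence $n_\ell=\Theta(\gamma^\ell)$.

\textit{The lower bounds.} For $N<n_0+n_1$, the lemma follows from $h_k\ge1$. Otherwise, take the largest $K$ with $n_0+\dots+n_K\le N$, and add the remaining nodes to ring $K$. Then $N=\Theta(\gamma^K)$. The added nodes do not affect \eqref{eq:y} for $1\le\ell<K$, and $1/p_\ell>an_\ell$ still holds for $1\le\ell\le K$. Using also $p_0\le1$ and $(1-p_m)^{-n_m}\ge e^{y_m}$ in \eqref{eq:hbar},
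\[
\bar h_\ell\ge C^{-1}\gamma^\ell e^{\kappa t(K-\ell)},\qquad0\le\ell\le K.
\]
For $\ell=0$, the right side is of order $e^{\kappa tK}=\Theta(N^{\kappa(1+q)/(1+q\kappa)})$, which is the first claim. For $q=0$ we have $\gamma=e^t$, and every node $k$ in ring $\ell$ has $k=\Theta(e^{t\ell})$. The right side is then of order $N^\kappa k^{1-\kappa}$, which is the second claim. \hfill$\square$

\end{document}
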